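# The Computational Price of Private Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis tester that uses $n$ samples can be made $\varepsilon$-differentially private by running it $O(1/\varepsilon)$ times. For Gaussians with identity covariance and for balanced product distributions, purpose-built private testers do much better, and some save further samples by using exponential time. We show that a tradeoff between samples and time is inherent for these distributions, and that it can be as large as the generic bound allows.

Assuming indistinguishability obfuscation and the hardness of learning parity with low noise, we give a Gaussian mean testing problem that needs only $\Theta(n)$ samples if the tester must be either efficient or private. It needs $n^{1-o(1)}/\varepsilon$ samples if the tester must be both. Here $\varepsilon=n^{-c}$ for any $0<c\le 1/2$. For black-box methods we prove an unconditional version, tight up to constant factors. We also determine the polynomial-time private sample complexity of sparse mean testing under the planted biclique assumption. It exceeds the statistical optimum by a polynomial factor in a range of parameters.

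## 1 Introduction

A hypothesis tester receives samples from an unknown distribution and decides which of two classes, $\mathcal H_0$ or $\mathcal H_1$, contains it. When the samples describe people, the decision should be *differentially private* [DMNS06]. The basic question is how many more samples this takes.

Canonne, Kamath, McMillan, Ullman, and Zakynthinou [CKMUZ20] studied this question for Gaussians $\mathcal N(\mu,I_d)$ and for product distributions over $\{\pm1\}^d$. They proposed a linear-time tester and an exponential-time tester with a smaller sample bound. Narayanan [Nar22] repaired the analysis of the latter and improved both bounds, and his exponential-time tester again uses fewer samples than his efficient one. Neither work shows that efficiency can really force a private tester to use more data.

We answer three questions about these distributions.

1. How much larger can the sample complexity be when a tester must be both private and efficient?
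2. Given an efficient non-private tester, how many samples does it take to make it private efficiently?
3. Does privacy create a computational gap in a standard testing problem?

### 1.1 Background: Private Hypothesis Testing

The *sample-and-aggregate* method [NRS07] runs an $n$-sample tester on $O(1/\varepsilon)$ disjoint batches and takes a noisy majority. It preserves efficiency, so privacy never costs an efficient tester more than a factor of $O(1/\varepsilon)$. Direct designs often cost far less. Testing the sign of a one-dimensional Gaussian mean takes $O(n+\sqrt n/\varepsilon)$ samples privately. Narayanan's efficient bound $\tilde O(d^{1/2}/\alpha^2+d^{1/4}/(\alpha\varepsilon))$ for testing $\mu=0$ against $\|\mu\|\ge\alpha$ has the same form.

For unrestricted distributions, it is easy to see why efficiency might cost the full factor. Gaussian elimination distinguishes the uniform distribution on $\mathbb F_2^n$ from the uniform distribution on an unknown hyperplane. A private tester with $m$ samples must tolerate about $1/\varepsilon$ corrupted samples, so it would detect parities with noise rate about $1/(\varepsilon m)$.

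Gaussian data seem to leave no room for such brittleness. Their mean is a sufficient statistic, and every power function is smooth. One can also average many rows so that each has little influence. We show that these properties do not help efficient algorithms in general.

### 1.2 Our Results

#### 1.2.1 The Largest Possible Gap

**Theorem 1.1 (Informal).** *Assume indistinguishability obfuscation and the hardness of low-noise LPN. Let $\varepsilon=n^{-c}$ for a constant $c>0$. There are two classes of Gaussians $\mathcal N(\mu,I)$, in dimension $\mathrm{poly}(n)$, with the following testing sample complexities.*

| | unbounded time | polynomial time |
|---|---|---|
| non-private | $\Theta(n)$ | $\Theta(n)$ |
| $\varepsilon$-private | $\Theta(n+\sqrt n/\varepsilon)$ | $n^{1-o(1)}/\varepsilon$ |

*The same holds for two classes of product distributions over $\{\pm1\}^d$ whose coordinate means lie in $[-0.7,0.7]$.*

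For $c\le 1/2$, three entries are $\Theta(n)$ and the fourth is larger by $\varepsilon^{-1+o(1)}$. By sample-and-aggregate, this exponent cannot be improved.

#### 1.2.2 Making a Given Tester Private

Theorem 1.1 follows from a lower bound for identity testing against a single alternative.

**Theorem 1.2 (Informal).** *Under the same assumptions, suppose an efficient private algorithm is given the code of an $n$-sample tester for $\mathcal N(0,I)$ against some $\mathcal N(\mu,I)$. In the worst case, it needs $n^{1-o(1)}/\varepsilon$ samples to perform the same test.*

With only oracle access to the tester, no assumption is needed.

**Theorem 1.3 (Informal).** *Suppose the tester has exponentially small error and may be called $2^{\Theta(t)}$ times, where $\log(1/\varepsilon)\le t\ll\min\{n,1/\varepsilon\}$. Then $\Theta(n/(\varepsilon t))$ samples are necessary and sufficient.*

#### 1.2.3 Sparse Mean Testing

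The problem in Theorem 1.1 is built for the lower bound. A smaller gap appears in the problem of [CKMUZ20] once the mean is sparse.

**Theorem 1.4 (Informal).** *Consider testing $\mu=0$ against $s$-sparse $\mu$ with $\|\mu\|\ge\alpha$, where $s\le d^{1/2-\Omega(1)}$. There is an efficient private tester that uses*
$$
\underbrace{\tilde O\!\left(\frac{s}{\alpha^2}\right)}_{\text{non-private cost}}
+\underbrace{\tilde O\!\left(\frac1{\alpha\varepsilon}\right)}_{\text{cost of privacy}}
+\underbrace{\tilde O\!\left(\frac{s^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}\right)}_{\text{cost of efficient privacy}}
$$
*samples. With unbounded time, the last term can be dropped. Under the planted biclique assumption, efficient testers need it up to a subpolynomial factor.*

The ordinary planted clique assumption already gives a gap of $n$ against $n^{6/5-o(1)}$. We make no hardness claim for the dense problem.

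### 1.3 Techniques

A private tester barely notices the replacement of $k\approx1/\varepsilon$ of its $m$ rows. So we want to change $k$ rows of a sample from the alternative in such a way that it looks null to every efficient algorithm.

**First Attempts.** The obvious attack cancels the mean by shifting $k$ rows by $-(m/k)\mu$. After rescaling, each shifted row is an observation of $\mu$ worth about $(m/k)^2$ samples. Once $m\gg\sqrt n/\varepsilon$, the original tester can be used to recognize these rows one at a time. Our lower bound for sparse testing uses an attack of this type, but reaching $n/\varepsilon$ needs a different idea.

**A Tester That Traces Its Input.** The inner product between one row and the sum of all rows controls the sensitivity of the statistic in [CKMUZ20]. It is also a test of whether that row contributed to the sum [HSR+08, DSSUV15]. We place this tracing attack inside the tester.

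Draw Gaussian vectors $V_1,\dots,V_m$ and a secret set $S$ of $k$ indices. Let $\mu$ be the average of the vectors outside $S$. The tester rejects when the sum of its input has normal length, is correlated with $\mu$, and shows no trace of any $V_j$ with $j\in S$. Fresh samples from $\mathcal N(\mu,I)$ meet these conditions.

After a common random shift, the vectors outside $S$ are exactly independent samples from $\mathcal N(\mu,I)$. The full list is therefore a sample with $k$ corruptions, and yet it carries no information about $S$. The key fact is that *every* rejected input, however it was formed, identifies $\Omega(n)$ indices outside $S$. Guessing such indices succeeds with probability $e^{-\Omega(nk/m)}$.

**From Oracles to Code.** The same fact lets us hide $S$ in the tester's code. Make $S$ the error pattern of a noisy linear system. A second circuit extracts the indices that its input identifies, solves those equations, recovers $S$, and then runs the tester. The two circuits compute the same function, so their obfuscations are indistinguishable.

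The second circuit contains all the $V_i$. The samples are not independent of it, so it cannot serve as the real tester, and it appears only in the proof. Its advantage is that it depends on $S$ only through the linear system. When that system is replaced by a random one, the circuit never rejects.

### 1.4 Related Work

The closest work on testing is [CKMUZ20, Nar22]. We use the sign reduction from Gaussians to product distributions of [CKMUZ20]. Hung [Hun26] gives minimax private tests for regression whose polynomial-time versions incur additional privacy costs.

Query lower bounds for privately evaluating black-box functions appear in [LRSS25, SS25, BLMS26]. The tradeoff in Theorem 1.3 has the same shape as theirs, and our upper bound is a simple version of the approach of [SS25]. Those lower bounds are free to design the data along with the function. Ours holds for spherical Gaussian data, and Theorems 1.1 and 1.2 remove the black-box restriction.

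Cryptographic hardness is known for private query release and private learning [DNRRV09, BZ14, BZ16], where the output is long. Noisy parities give hardness for robust classification [DNV19]. Chen, Ding, Majid, and McKelvie [CDMM26] study tradeoffs between computation and privacy in Bayesian estimation.

The lower bound in Theorem 1.4 is close to earlier work. Brennan and Bresler [BB20] proved hardness of robust sparse mean estimation, and Georgiev and Hopkins [GH22] transferred such hardness to private estimation. Our reduction simplifies that of [BB20], which is possible because our corrupted rows may be arbitrary. The matching tester combines the moment constraints of robust sparse estimation [BDLS17] with a relaxed distance-to-good-data score in the style of [HKMN23].

## 2 Preliminaries

A tester outputs $1$ to reject $\mathcal H_0$ and $0$ to accept it, and must be correct with probability at least $2/3$. We write $\|\cdot\|$ for the Euclidean and operator norms.

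### 2.1 Differential Privacy

An algorithm $B$ is $(\varepsilon,\delta)$-*differentially private* (DP) if
$$\Pr[B(X)\in E]\le e^\varepsilon\Pr[B(X')\in E]+\delta$$
for all events $E$ and all datasets $X,X'$ that differ in one row. It is $\varepsilon$-DP if $\delta=0$. If changing one row changes $f$ by at most $\Delta$, then $f(X)+\mathrm{Lap}(\Delta/\varepsilon)$ is $\varepsilon$-DP [DMNS06].

Our algorithms are $\varepsilon$-DP, and our lower bounds hold even for $(\varepsilon,\varepsilon)$-DP. Throughout,
$$k=\lfloor 1/(20\varepsilon)\rfloor .$$

**Fact 2.1.** *Changing one row changes the rejection probability of an $(\varepsilon,\varepsilon)$-DP tester by at most $2\varepsilon$. Hence changing $k$ rows changes it by at most $1/10$.*

Indeed, $P\le e^\varepsilon P'+\varepsilon$ implies $P-P'\le(1-e^{-\varepsilon})P+\varepsilon\le2\varepsilon$. Coupling the rows then shows that two distributions at total variation distance $\alpha$ need $\Omega(1/(\alpha\varepsilon))$ samples to distinguish privately [ASZ18].

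### 2.2 Useful Facts on Gaussians

If $g\sim\mathcal N(a,1)$, then $\mathbb E[\operatorname{sgn}g]=\psi(a)$, where $\psi(a)=\operatorname{erf}(a/\sqrt2)$. The ratio $\psi(a)/a$ lies in $[3/4,4/5]$ for $|a|\le1/2$, and in $[2/3,4/5]$ for $|a|\le1$.

Call $z\in\mathbb R^p$ *$n$-subgaussian* if $\mathbb E e^{\langle v,z\rangle}\le e^{n\|v\|^2/2}$ for all $v$. The Chernoff bound and [HKZ12] give
$$
\Pr[\langle v,z\rangle\ge t]\le e^{-t^2/(2n\|v\|^2)},\qquad
\Pr\big[\|z\|>\tfrac32\sqrt{np}\big]\le e^{-p/16}.\tag{1}
$$
For a random mean $\nu$ with independent copy $\nu'$, we use the standard identity [IS03]
$$
1+\chi^2\big(\mathbb E_\nu\,\mathcal N(\nu,I)^{\otimes m}\,\big\|\,\mathcal N(0,I)^{\otimes m}\big)=\mathbb E\,e^{m\langle\nu,\nu'\rangle}.\tag{2}
$$

### 2.3 Computational Assumptions

In lower bounds, *efficient* means computed by randomized circuits of polynomial size, which read polynomially many bits of each real input. Two sequences of distributions are *indistinguishable* if every efficient distinguisher has advantage $o(1)$.

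**Assumption iO.** There is a randomized polynomial-time algorithm $\mathcal O$, with security parameter $n$, such that $\mathcal O(C)$ is always a circuit computing the same function as $C$. Moreover, if $C_n,C_n'$ have equal size $\mathrm{poly}(n)$ and compute the same function, then $\mathcal O(C_n)$ and $\mathcal O(C'_n)$ are indistinguishable.

This notion is from [BGI+12]. It is constructed from well-studied assumptions in [JLS21].

**Assumption LPN$(\gamma)$, for $0<\gamma<1$.** Let $m\le\mathrm{poly}(\ell)$. Let $F\in\mathbb F_2^{m\times\ell}$, $y\in\mathbb F_2^\ell$, and $u\in\mathbb F_2^m$ be uniform, and let $e\in\mathbb F_2^m$ have independent $\mathrm{Ber}(\ell^{\gamma-1})$ entries. Then $(F,Fy+e)$ and $(F,u)$ are indistinguishable.

The case $\gamma=1/2$ is the regime of [Ale03]. By *low-noise LPN* we mean LPN$(\gamma)$ for every $\gamma\in(0,1)$. Still smaller noise rates are used in [BLVW19].

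**Planted biclique assumption.** Let $\mathrm{PB}(m,d,\kappa,\kappa')$ be a uniform matrix in $\{0,1\}^{m\times d}$ with a submatrix $I\times J$ overwritten by ones. Each row joins $I$ with probability $\kappa/m$, and each column joins $J$ with probability $\kappa'/d$, independently. If $m,d$ are polynomially related, $\kappa\le m^{1/2-\Omega(1)}$, and $\kappa'\le d^{1/2-\Omega(1)}$, then this matrix is indistinguishable from uniform.

See [BB20] for this assumption, which we use only in Section 6. The case $m=d$, $\kappa=\kappa'$ follows from the planted clique assumption by taking an off-diagonal block of the adjacency matrix.

## 3 A Tester That Traces Its Input

In this section we build a tester, an alternative mean, and a dataset that lies close to both hypotheses. Nothing here uses a computational assumption.

Let $n\to\infty$ and $0<\varepsilon\le1/20$, and set
$$M=\lceil n/\varepsilon\rceil,\qquad p=M^4,\qquad L=M^6,\qquad d=pL.$$
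Fix an integer $m$ and a set $S\subseteq[m]$ with
$$8n\le m\le M,\qquad |S|=k\le m/10,\tag{3}$$
and put $m'=m-k$.

Draw $V_1,\dots,V_m,G\sim\mathcal N(0,I_p)$, $E_1,\dots,E_m\sim\mathcal N(0,I_d)$, and uniform signs $r\in\{\pm1\}^{p\times L}$, all independently. Define the isometry $R:\mathbb R^p\to\mathbb R^d$ by $(Rv)_{a,l}=r_{a,l}v_a/\sqrt L$. Its role is to hide the construction from tests based on the length of the sample mean. Let
$$
w=\sum_{i\notin S}V_i,\qquad \mu=\frac{Rw}{m'},\qquad
Y_i=R\Big(V_i+\frac G{\sqrt{m'}}\Big)+(I-RR^\top)E_i .
$$
The dataset $Y=(Y_1,\dots,Y_m)$ does not depend on $S$.

Let $\hat w$ be $w$ rounded to the nearest integer vector. Let $\hat V_i$ be $V_i$ rounded to multiples of $M^{-7}$, and let $\hat V$ be the matrix with rows $\hat V_i$.

> **Algorithm 1: The tester $A_S$**
>
> **Input:** $X_1,\dots,X_n\in\mathbb R^d$. **Constants:** $r$, $\hat w$, and $(\hat V_j)_{j\in S}$.
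>
> Compute $x=R^\top\sum_{i=1}^n\operatorname{sgn}(X_i)$, with signs taken coordinatewise. Reject if and only if all of the following hold:
>
> (R1) $\|x\|^2\le4np$.
>
> (R2) $\langle x,\hat w\rangle\ge np/2$.
>
> (R3) $\langle x,\hat V_j\rangle\le np/(8m)$ for every $j\in S$.

Call a pair $(A,\mu)$ *valid* if $\|\mu\|_\infty\le1$ and $A$ is a deterministic $n$-sample tester for $\mathcal N(0,I_d)$ against $\mathcal N(\mu,I_d)$ with both error probabilities at most $e^{-2M}$.

**Lemma 3.1 (The tester works).** *The pair $(A_S,\mu)$ is valid with probability $1-o(1)$.*

*Proof.* Fix the construction and draw fresh input rows. Under either hypothesis, the coordinates of $x$ are independent. Each is a sum of $nL$ independent variables with values $\pm L^{-1/2}$. So $z=x-\mathbb Ex$ is $n$-subgaussian. Under the null, $\mathbb Ex=0$. Under the alternative, $\mathbb Ex=\bar x$, where
$$\bar x_a=n\sqrt L\;\psi\Big(\frac{w_a}{m'\sqrt L}\Big).$$

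With probability $1-o(1)$ over the construction,
$$0.9\,m'p\le\|w\|^2\le1.1\,m'p,\qquad \|\hat V_j\|\le2\sqrt p\quad(j\in S).$$
Then $\|\mu\|_\infty\le\|w\|/(m'\sqrt L)\le1/2$. The bounds on $\psi$ and the inequality $m'\ge7n$ give
$$\|\bar x\|\le\tfrac12\sqrt{np},\qquad\langle\bar x,w\rangle\ge0.675\,np .$$
For $j\in S$, the vector $V_j$ is independent of $w$, and hence of $\bar x$. Therefore
$$\Pr[\langle\bar x,V_j\rangle>np/(32m)\mid w]\le e^{-np/(512m^2)}.$$
Rounding changes this inner product by at most $\sqrt n\,pM^{-7}$. So with probability $1-o(1)$ we also have $\langle\bar x,\hat V_j\rangle\le np/(16m)$ for all $j\in S$. Fix a construction with all these properties.

*Completeness.* We have $\|\hat w\|\le2\sqrt{mp}$. By (1), under the null (R2) holds with probability at most $e^{-np/(32m)}$.

*Soundness.* Under the alternative, (1) shows that, except with probability $(k+2)e^{-\Omega(np/m^2)}$,
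$$\|z\|\le\tfrac32\sqrt{np},\qquad\langle z,w\rangle\ge-0.1\,np,\qquad\langle z,\hat V_j\rangle\le\frac{np}{16m}\quad(j\in S).$$
These bounds give (R1) and (R3). They also give (R2), because
$$\langle x,\hat w\rangle\ge0.575\,np-\tfrac12\|x\|\sqrt p\ge0.575\,np-\sqrt n\,p\ge np/2 .$$
Since $np/m^2\ge nM^2$, both error probabilities are below $e^{-2M}$ for large $n$. ∎

From now on, $Z\sim\mathcal N(0,I_d)^{\otimes m}$ is independent of everything else. Let $X$ be obtained from $Y$ by replacing the rows in $S$ with fresh samples from $\mathcal N(\mu,I_d)$.

**Lemma 3.2 ($Y$ is close to both hypotheses).**

1. *Conditioned on $(r,w,(V_j)_{j\in S})$, which determines $(A_S,\mu)$, the rows of $X$ are independent samples from $\mathcal N(\mu,I_d)$.*
2. *The laws of $Y$ and $Z$ are at total variation distance $o(1)$.*

*Proof.* The Gaussian vectors $V_i-w/m'$, for $i\notin S$, are independent of the conditioning. Their cross-covariances are $(\mathbf 1_{i=j}-1/m')I_p$. Adding $G/\sqrt{m'}$ to each makes them independent standard Gaussians. So the vectors $V_i+G/\sqrt{m'}$, for $i\notin S$, are conditionally independent with law $\mathcal N(w/m',I_p)$. Applying $R$ and adding the noise orthogonal to its range proves the first claim.

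For the second, condition on $G$ and put $\nu=G/\sqrt{m'}$. Then $Y$ is a mixture, over $r$, of the laws $\mathcal N(R\nu,I_d)^{\otimes m}$. By (2),
$$
1+\chi^2=\prod_{a=1}^p\cosh\Big(\frac{m\nu_a^2}L\Big)^L\le\exp\Big(\frac2L\sum_aG_a^4\Big).
$$
The exponent has expectation $6p/L=6M^{-2}$. So the conditional distance tends to zero in probability, and averaging over $G$ proves the claim. ∎

For any input to Algorithm 1, define its *traced set*
$$T(x)=\{i\in[m]:\langle x,\hat V_i\rangle>np/(8m)\}.$$
This set can be computed from the input, $r$, and $\hat V$, without knowing $S$. Let $\mathcal E$ be the event $\|\hat V\|\le2\sqrt p$. It does not involve $S$. It has probability $1-o(1)$ by the usual bound on the norm of a Gaussian matrix, since $m=o(p)$.

**Lemma 3.3 (Tracing).** *On $\mathcal E$, every input rejected by $A_S$ satisfies $T(x)\cap S=\emptyset$ and $|T(x)|\ge n/256$.*

*Proof.* The first assertion is (R3). Put $c_i=\langle x,\hat V_i\rangle/p$. By (R1) and $\mathcal E$, we have $\sum_ic_i^2\le16n$. Each coordinate of $\hat w-\sum_{i\notin S}\hat V_i$ is at most $1$ in absolute value. So (R1) and (R2) give
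$$\sum_{i\notin S}c_i\ge\frac n2-2\sqrt n\ge\frac{3n}8 .$$
Indices outside $T(x)$ contribute at most $n/8$ to this sum. By Cauchy–Schwarz,
$$\frac n4\le\sum_{i\in T(x)}c_i\le\sqrt{16n\,|T(x)|}.\qquad∎$$

## 4 The Cost of Black-Box Privacy

A *black-box privatizer* is an oracle algorithm $B$ such that $B^A$ is private for every oracle $A$, and tests $\mathcal N(0,I_d)$ against $\mathcal N(\mu,I_d)$ whenever $(A,\mu)$ is valid. It may call $A$ on arbitrary inputs, including ones formed by mixing or adding noise to its samples.

**Theorem 4.1.** *Let $n$ be large, let $d=M^{10}$, and let $t$ be an integer with $10\le t\le10^{-5}\min\{n,1/\varepsilon\}$.*

1. *Every $(\varepsilon,\varepsilon)$-DP black-box privatizer that makes at most $2^t$ calls needs $\Omega(n/(\varepsilon t))$ samples.*
2. *There is an $\varepsilon$-DP black-box privatizer that makes $O(4^t/\varepsilon)$ calls and uses $O(n/(\varepsilon t))$ samples.*

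*Proof. Lower bound.* Take $m=\lfloor nk/(256t)\rfloor$, which satisfies (3). Suppose $B$ uses $m$ samples. This covers smaller sample sizes too, since extra rows can be ignored. Run the construction of Section 3 with an independent, uniformly random $k$-set $S$.

Let $\mathbf 0$ be the oracle that always accepts, and let $W$ be either $Y$ or $Z$. The calls made by $B^{\mathbf 0}(W)$ and their traced sets are independent of $S$. By Lemma 3.3, on $\mathcal E$ each call would be rejected by $A_S$ with probability at most
$$\Big(1-\frac n{256m}\Big)^k\le e^{-t}.$$
If no call would be rejected, the executions with $\mathbf 0$ and $A_S$ coincide. Since $(2/e)^t\le1/20$,
$$\big|\Pr[B^{A_S}(W)=1]-\Pr[B^{\mathbf 0}(W)=1]\big|\le\tfrac1{20}+o(1).\tag{4}$$

Now compare the rejection probabilities of
$$B^{A_S}(X),\quad B^{A_S}(Y),\quad B^{\mathbf 0}(Y),\quad B^{\mathbf 0}(Z),\quad B^{A_S}(Z).$$
The consecutive differences are bounded by Fact 2.1, (4), Lemma 3.2(2), and (4). They total at most $1/5+o(1)$. By Lemmas 3.1 and 3.2(1), the first probability is at least $2/3-o(1)$ and the last is at most $1/3+o(1)$. This is a contradiction.

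*Upper bound.* Form $\lceil10/(\varepsilon t)\rceil$ groups, each made of $2t$ blocks of $\lceil n/t\rceil$ rows. In each group, call $A$ on the first $n$ rows of every union of $t$ blocks. Let $f$ be the least number of blocks that meet every rejected union.

Changing one row affects only unions that contain its block, so it changes $f$ by at most $1$. Reject if $f+\mathrm{Lap}(1/\varepsilon)>5/\varepsilon$. For a valid pair, all calls are answered correctly with probability $1-o(1)$. In that case $f=0$ under the null. Under the alternative, each group contributes $t+1$, so $f\ge10/\varepsilon$. ∎

## 5 The Cost of Efficient Privacy

We now give the private algorithm the code of the tester. We then move the code into the mean, which yields a fixed testing problem.

Throughout this section, fix constants $c>0$ and $0<\gamma<\min\{1,c\}$. Let $\varepsilon=n^{-c}$, and assume iO and LPN$(\gamma)$.

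### 5.1 When the Code Is Given

**Theorem 5.1.** *There is a distribution over pairs $(\tilde C,\mu)$, valid with probability $1-o(1)$, where $\tilde C$ is a circuit of size $\mathrm{poly}(n)$ that reads the signs of $n$ samples, with the following property.*

*Let $B$ be efficient, use at most $10^{-5}n^{1-\gamma}/\varepsilon$ samples, and be $(\varepsilon,\varepsilon)$-DP for each fixed circuit input. Let $X$ and $Z$ be samples from $\mathcal N(\mu,I_d)$ and $\mathcal N(0,I_d)$. Then*
$$\Pr[B(\tilde C,X)=1]\le\Pr[B(\tilde C,Z)=1]+\tfrac1{10}+o(1).$$
*The same bound holds with $B(\tilde C_0,Z)$ on the right, where $\tilde C_0$ is an obfuscation of the zero circuit.*

Set
$$\ell=\lfloor n/512\rfloor,\qquad\eta=\ell^{\gamma-1},\qquad m=\lfloor k/(2\eta)\rfloor .$$
For large $n$, this $m$ satisfies (3) and exceeds $10^{-5}n^{1-\gamma}/\varepsilon$. We may assume that $B$ uses $m$ samples.

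Draw an LPN instance $(F,b)$ with $b=Fy+e$, independently of the variables in Section 3. If $e'\in\mathbb F_2^m$ has weight at most $k$, let $S(e')$ be its support, padded to size $k$ with the smallest unused indices. Otherwise let $S(e')=[k]$. Put
$$S=S(e),\qquad\tilde C=\mathcal O(A_S).$$
The following circuit is used only in the analysis.

> **Algorithm 2: The circuit $C_{F,b}$**
>
> **Input:** the signs of $n$ rows. **Constants:** $r$, $\hat V$, $F$, $b$.
>
> 1. Compute $x$ as in Algorithm 1, and let $T=T(x)$. If $|T|<2\ell$, accept.
> 2. Solve $F_Ty'=b_T$, the subsystem with rows in $T$. If it has more than $2m^2$ solutions, accept.
> 3. For each solution $y'$ such that $b-Fy'$ has weight at most $k$, let $S'=S(b-Fy')$. Let $\hat w'$ be the integer rounding of $\sum_{i\notin S'}\hat V_i$. If (R1)–(R3) hold with $(S',\hat w')$ in place of $(S,\hat w)$, reject.
> 4. Otherwise accept.

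If either circuit would contain a constant larger than $M^4$ in absolute value, we replace it by the zero circuit. This has probability $o(1)$. All remaining constants are rationals with $O(\log M)$ bits. We pad both circuits and the zero circuit to a common size $\mathrm{poly}(M)$ that does not depend on $\gamma$.

**Lemma 5.2.** *With probability $1-o(1)$, the circuits $C_{F,Fy+e}$ and $A_S$ agree on every input. If $u$ is uniform, then with probability $1-o(1)$ the circuit $C_{F,u}$ accepts every input.*

*Proof.* Besides $\mathcal E$, each of the following holds with probability $1-o(1)$.

(a) *The weight of $e$ is at most $k$.* Its mean is at most $k/2$, and $k\to\infty$.

(b) *Every nonzero $y'$ gives a vector $Fy'$ of weight greater than $2k$.* Since $2k\le m/5$, Hoeffding's inequality and a union bound show that this fails with probability at most $2^\ell e^{-0.18m}$.

(c) *Every set of $2\ell$ rows of $F$ has a kernel of size at most $2m^2$.* Let $j=\lceil2\log_2m\rceil+1$. Take a union bound over the row sets and over $j$-tuples of linearly independent vectors. Some kernel has dimension at least $j$ with probability at most $m^{2\ell}2^{j\ell}2^{-2j\ell}\le2^{-\ell}$.

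(d) *The integer rounding of $\sum_{i\notin S}\hat V_i$ is $\hat w$.* Otherwise some coordinate of $w$ lies within $M^{-6}$ of a half-integer. Each coordinate is Gaussian with variance at least one, so this has probability $O(pM^{-6})=o(1)$.

Suppose these events hold. By (a) and (b), $y$ is the only vector that passes the weight check in step 3. For that vector $S'=S$, and $\hat w'=\hat w$ by (d). So whenever $C_{F,b}$ rejects, $A_S$ rejects.

Conversely, suppose $A_S$ rejects. By Lemma 3.3, $|T|\ge2\ell$ and $T$ misses the support of $e$. So $y$ solves the system in step 2. By (c), that system has at most $2m^2$ solutions. Step 3 therefore examines $y$ and rejects.

Finally, a uniform $u$ lies within distance $k$ of some $Fy'$ with probability at most $2^\ell e^{-0.18m}$. Otherwise no vector passes the weight check, and $C_{F,u}$ always accepts. ∎

*Proof of Theorem 5.1.* Validity follows from Lemma 3.1. Use the datasets $X,Y,Z$ of Section 3. By Lemma 3.2(1), $X$ has the required law given $(\tilde C,\mu)$. By Fact 2.1,
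$$\Pr[B(\tilde C,X)=1]\le\Pr[B(\tilde C,Y)=1]+\tfrac1{10}.\tag{5}$$

Let $W$ be either $Y$ or $Z$. We claim that consecutive terms of
$$
(\mathcal O(A_S),W),\quad(\mathcal O(C_{F,Fy+e}),W),\quad(\mathcal O(C_{F,u}),W),\quad(\tilde C_0,W)\tag{6}
$$
are indistinguishable.

For the first and third steps, condition on everything except the coins of $\mathcal O$. By Lemma 5.2, with probability $1-o(1)$ the two circuits compute the same function. Then iO applies, with $W$ as advice.

For the middle step, $(r,\hat V,W)$ is independent of the LPN instance, and $C_{F,b}$ can be built efficiently from $(r,\hat V,F,b)$. So a distinguisher for this step would violate LPN$(\gamma)$.

The circuit $\tilde C_0$ is independent of both datasets. By Lemma 3.2(2), the laws of $(\tilde C_0,Y)$ and $(\tilde C_0,Z)$ are at distance $o(1)$. Together with (6), this makes $(\tilde C,Y)$ indistinguishable from both $(\tilde C_0,Z)$ and $(\tilde C,Z)$. Now apply (5). ∎

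### 5.2 A Fixed Testing Problem

Let $N=\mathrm{poly}(n)$, with $N\ge n$, be long enough to encode the obfuscated circuits above. Read each $\xi\in\{\pm1\}^N$ as a circuit $C_\xi$ on $nd$ signs, with malformed strings denoting the zero circuit. Consider Gaussians with identity covariance and mean
$$(\theta,\ \underbrace{\xi,\dots,\xi}_{N\text{ copies}},\ \mu),\qquad\theta=\pm\frac{10}{\sqrt n},\quad\mu\in[-1,1]^d.$$

- Such a Gaussian has *type* $0$ if $C_\xi$ accepts every input and $\mu=0$.
- It has *type* $1$ if $(C_\xi,\mu)$ is valid.

For $h\in\{0,1\}$, let $\mathcal H_h$ contain those of type $h$ with $\theta>0$ and those of type $1-h$ with $\theta<0$. The coordinate $\theta$ ensures that even inefficient testers need $\Omega(n)$ samples.

**Theorem 5.3.** *The following hold for testing $\mathcal H_0$ against $\mathcal H_1$.*

1. *Without privacy, $n$ samples suffice in polynomial time, and every tester needs $\Omega(n)$ samples.*
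2. *With privacy and unbounded time, the sample complexity is $\Theta(n+\sqrt n/\varepsilon)$.*
3. *With privacy and polynomial time, $O(n/\varepsilon)$ samples suffice and $\Omega(n^{1-\gamma}/\varepsilon)$ are necessary.*

*The same statements hold for the product distributions obtained by taking coordinatewise signs.*

*Proof.* Our testers read only signs, and our lower bounds allow access to the Gaussian samples. So each bound holds in both models. Note that a single row determines $\xi$, by majority over the copies, with probability $1-o(1)$.

(1) Decode $\xi$ and run $C_\xi$ on the last $d$ coordinates of the $n$ rows. This gives the type with probability $1-o(1)$. The majority sign of the first coordinate gives the sign of $\theta$ with probability at least $0.99$. Conversely, every tester distinguishes $\mathcal N(10/\sqrt n,1)$ from $\mathcal N(-10/\sqrt n,1)$, which takes $\Omega(n)$ samples.

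(2) The type is $1$ exactly when $C_\xi$ rejects some input. Let each of $\lceil100/\varepsilon\rceil$ rows decode $\xi$ and vote on this question by exhaustive search. Add $\mathrm{Lap}(2/\varepsilon)$ to the count and take the majority. To find the sign of $\theta$, sum the signs of the first coordinate over $O(n+\sqrt n/\varepsilon)$ rows and add $\mathrm{Lap}(4/\varepsilon)$. The two steps together are $\varepsilon$-DP, and each is correct with probability at least $0.9$. The lower bound follows from part 1 and the coupling bound after Fact 2.1, applied to $\theta$.

(3) The upper bound is sample-and-aggregate. For the lower bound, take an efficient private tester and define $B(C,W)$ as follows. Let $\xi$ encode $C$. Prepend to each row of $W$ a fresh Gaussian vector with identity covariance and mean $(10/\sqrt n,\xi,\dots,\xi)$. Then run the tester.

This $B$ is efficient, and it is private for each $C$. It rejects $(\tilde C,X)$ with probability at least $2/3-o(1)$, and it rejects $(\tilde C_0,Z)$ with probability at most $1/3$. Theorem 5.1 gives the bound. ∎

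The problem does not depend on $\gamma$, so low-noise LPN yields Theorem 1.1. The product distributions have coordinate means of absolute value at most $\psi(1)<0.7$.

## 6 Sparse Mean Testing

We now test $\mathcal N(0,I_d)$ against all $\mathcal N(\mu,I_d)$ such that $\mu$ has at most $s$ nonzero entries and $\|\mu\|\ge\alpha$. In this section $d\ge2$ is arbitrary and $0<\alpha,\varepsilon\le1/2$.

Without privacy, thresholding the largest absolute coordinate of the sample mean uses $O(s\ln d/\alpha^2)$ samples. This is optimal for $s\le d^{1/2-\Omega(1)}$ [Bar02], so the non-private problem has no computational gap. Put
$$m^*=\Big(\frac{s}{\alpha^2\varepsilon}\Big)^{2/3}.$$

**Theorem 6.1.**

1. *There is an $\varepsilon$-DP tester with $O(s\ln d/\alpha^2+1/(\alpha\varepsilon))$ samples. This is optimal for $s\le d^{1/2-\Omega(1)}$.*
2. *There is a polynomial-time $\varepsilon$-DP tester with sample complexity*
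$$O\Big(\frac{s\ln d}{\alpha^2}+\frac{\sqrt{\ln(1/(\alpha\varepsilon))}}{\alpha\varepsilon}+m^*(\ln d)^{1/3}\Big).$$
3. *Let $s$, $1/\alpha$, and $1/\varepsilon$ be fixed positive powers of $d$, and let $\gamma>0$ be a constant with $s\le d^{1/2-\gamma}$. Under the planted biclique assumption, every efficient $(\varepsilon,\varepsilon)$-DP tester needs at least $(m^*)^{1-\gamma}$ samples.*

### 6.1 A Computationally Inefficient Private Algorithm

*Proof of part 1.* Let $f(X)$ be the maximum of $\sum_{i=1}^m\operatorname{sgn}\langle v,X_i\rangle$ over nonzero $s$-sparse $v$. Its sensitivity is at most $2$. Sparse halfspaces have VC dimension $O(s\ln d)$, so under the null $\mathbb E|f|=O(\sqrt{ms\ln d})$.

Under the alternative, the term with $v=\mu$ has mean at least $2m\alpha/3$ and variance at most $m$. It therefore suffices to compare $f+\mathrm{Lap}(2/\varepsilon)$ with $m\alpha/3$. Optimality follows from [Bar02] and the coupling bound. ∎

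### 6.2 A Computationally Efficient Private Algorithm

The tester asks how much of the data must be replaced to make the first two moments look null. Replacement rows are represented only by their moment matrix.

Write $\bar X_i=(1,X_i)$, with coordinates indexed by $0,\dots,d$. Let $\tau=C\sqrt{m\ln d}\ge10\sqrt m$ for a large constant $C$, and let $K=40/\varepsilon$.

> **Algorithm 3: Efficient private sparse mean testing**
>
> 1. Let $f(X)$ be the minimum of $\sum_iu_i$ over $u\in[0,1]^m$ and $P\succeq0$, subject to $P_{00}=\sum_iu_i$ and
> $$\Big|\sum_i(1-u_i)\bar X_i\bar X_i^\top+P-mI_{d+1}\Big|\le\tau\quad\text{entrywise}.$$
> 2. Compute $\hat f$ with $|\hat f-f(X)|\le1/2$.
> 3. Reject if and only if $\hat f+\mathrm{Lap}(2/\varepsilon)>K/2$.

This semidefinite program has a bounded feasible region, with strictly feasible points near $u=\mathbf 1$, $P=mI$. So step 2 takes polynomial time by the ellipsoid method. The estimates below have enough slack to round the input to polynomially many bits.

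**Lemma 6.2 (Privacy).** *Algorithm 3 is $\varepsilon$-DP.*

*Proof.* Suppose $X'$ differs from $X$ in row $i$, and $(u,P)$ is feasible for $X$. Add $(1-u_i)\bar X_i\bar X_i^\top$ to $P$ and set $u_i=1$. The result is feasible for $X'$, and its value is larger by at most $1$. So $f$ has sensitivity at most $1$, and $\hat f$ has sensitivity at most $2$. ∎

*Proof of part 2.* Let $\Lambda=\sqrt{2\ln(100m)}$. The stated sample size ensures that
$$m\alpha\ge8(\sqrt s\,\tau+K\Lambda),\qquad m^2\alpha^2\ge16Ks\tau.\tag{7}$$
It suffices to show that, with probability at least $0.9$, $f=0$ under the null and $f>K$ under the alternative.

*Completeness.* By Bernstein's inequality and a union bound over the entries, $(u,P)=(0,0)$ is feasible with probability at least $0.99$.

*Soundness.* Let $a=\|\mu\|\ge\alpha$, $v=\mu/a$, and $g_i=\langle v,X_i\rangle-a\sim\mathcal N(0,1)$. With probability at least $0.95$,
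$$\Big|\sum_ig_i\Big|\le10\sqrt m,\qquad\sum_ig_i^2\ge m-10\sqrt m,\qquad\max_i|g_i|\le\Lambda .$$
Suppose some feasible $(u,P)$ has value at most $K$. By (7), we have $K\le m/8$ and $|\sum_i(1-u_i)g_i|\le ma/8$. Hence
$$\sum_i(1-u_i)(a+g_i)\ge\frac{3ma}4,$$
and, since $\sum_i(1-u_i)(a+2g_i)\ge0$,
$$\sum_i(1-u_i)(a+g_i)^2\ge\sum_i(1-u_i)g_i^2\ge m-10\sqrt m-K\Lambda^2 .$$

Put $\bar v=(0,v)$ and $e_0=(1,0,\dots,0)$. Since $\|v\|_1\le\sqrt s$, the entrywise constraint gives
$$|e_0^\top P\bar v|\ge\frac{3ma}4-\sqrt s\,\tau\ge\frac{m\alpha}2,\qquad\bar v^\top P\bar v\le2s\tau+K\Lambda^2 .$$
As $P\succeq0$ and $P_{00}\le K$, Cauchy–Schwarz and (7) yield
$$\frac{m^2\alpha^2}4\le2Ks\tau+K^2\Lambda^2\le\frac{m^2\alpha^2}8+\frac{m^2\alpha^2}{64},$$
which is a contradiction. ∎

### 6.3 Lower Bound

The reduction spreads each planted row over a few rows and then centers every column. Centering gives all the other rows a common sparse mean.

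**Lemma 6.3.** *Let $m$, $d$, and $1/\varepsilon$ be polynomially related. Let $\kappa\le m$ and $s\le d$ tend to infinity, with*
$$\kappa=o(1/\varepsilon),\qquad\alpha^2=o\Big(\frac{\kappa s}{\varepsilon m^2\ln^2d}\Big).$$
*Then an efficient $(\varepsilon,\varepsilon)$-DP tester with $m$ samples yields an efficient distinguisher between $\mathrm{PB}(m,d,\kappa,s/2)$ and uniform, with advantage at least $1/5$.*

*Proof.* We use the following standard tool [MW15, BBH18]. For some $\lambda=\Theta(1/\sqrt{\ln d})$, an efficient randomized map sends a uniform bit to $\mathcal N(0,1)$ and the bit $1$ to $\mathcal N(\lambda,1)$, each up to total variation distance $(md)^{-2}$.

Apply this map to every entry, and call the result $\Gamma$. Up to distance $o(1)$, it is a standard Gaussian matrix, shifted by $\lambda\mathbf 1_I\mathbf 1_J^\top$ in the planted case. With probability $1-o(1)$, we have $\kappa/2\le|I|\le2\kappa$ and $s/4\le|J|\le s$.

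Let $\Delta=\lfloor k/(2\kappa)\rfloor$, and let $Q$ be a sum of $\Delta$ independent uniformly random $m\times m$ cyclic shift matrices. Each nontrivial Fourier eigenvalue of $Q$ is a sum of $\Delta$ independent, centered roots of unity. By Hoeffding's inequality, we can fix $Q$ so that all of them have modulus at most $\rho=4\sqrt{\Delta\ln m}$. Then
$$U=\frac1\rho\Big(\frac\Delta m\mathbf 1\mathbf 1^\top-Q\Big)$$
satisfies $\|U\|\le1$. Run the tester on the rows of
$$U\Gamma+(I_m-UU^\top)^{1/2}\Gamma',$$
where $\Gamma'$ is a fresh standard Gaussian matrix.

In the uniform case, these rows are samples from the null. In the planted case, given $I$ and $J$, they are independent Gaussians with identity covariance. The vector $Q\mathbf 1_I$ has at most $\Delta|I|\le k$ nonzero entries, and every row outside its support has mean
$$\mu=\frac{\lambda\Delta|I|}{m\rho}\mathbf 1_J .$$
This vector is $s$-sparse, and
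$$\|\mu\|^2=\Omega\Big(\frac{\Delta\kappa^2s}{m^2\ln^2d}\Big)=\Omega\Big(\frac{\kappa s}{\varepsilon m^2\ln^2d}\Big)\ge\alpha^2 .$$
So the dataset is within $k$ rows of a sample from the alternative. By Fact 2.1, the advantage is at least $1/3-1/10-o(1)$. ∎

*Proof of part 3.* If $s/\alpha^2\ge\varepsilon^{-2}$, then $m^*\le s/\alpha^2$ and the non-private lower bound applies. Otherwise $m^*\le\varepsilon^{-2}$. Take $m=\lfloor(m^*)^{1-\gamma}\rfloor$ and $\kappa=m^{1/2-\gamma}$, so that $\kappa=o(1/\varepsilon)$. Then
$$\frac{\kappa s}{\varepsilon m^2}=\alpha^2\,\frac{(m^*)^{3/2}}{m^{3/2+\gamma}}\ge\alpha^2(m^*)^{\gamma/2}.$$
By Lemma 6.3, an efficient private tester with $m$ samples would violate the planted biclique assumption. ∎

For a gap under the ordinary planted clique assumption, apply Lemma 6.3 with
$$m=d,\qquad\kappa=s/2=d^{1/2-\gamma},\qquad\varepsilon=d^{-2/3},\qquad\alpha=d^{-1/6-2\gamma}.$$
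An efficient tester and a private tester each need only $\Theta(d^{5/6+3\gamma}\ln d)$ samples. A tester that is both needs more than $d$.

We do not know whether obfuscation can be removed from Theorem 1.1, or whether some standard Gaussian testing problem forces efficient private testers polynomially beyond $n+\sqrt n/\varepsilon$.

## References

[Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[ASZ18] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS, 2018.

[Bar02] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

[BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

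[BDLS17] S. Balakrishnan, S. Du, J. Li, A. Singh. Computationally efficient robust sparse estimation in high dimensions. COLT, 2017.

[BGI+12] B. Barak et al. On the (im)possibility of obfuscating programs. *JACM*, 2012.

[BLMS26] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

[BLVW19] Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. EUROCRYPT, 2019.

[BZ14] D. Boneh, M. Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. CRYPTO, 2014.

[BZ16] M. Bun, M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC, 2016.

[CDMM26] S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254, 2026.

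[CKMUZ20] C. Canonne, G. Kamath, A. McMillan, J. Ullman, L. Zakynthinou. Private identity testing for high-dimensional distributions. NeurIPS, 2020. arXiv:1905.11947.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[DNRRV09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

[DNV19] A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT, 2019.

[DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[GH22] K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.

[HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.

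[HKZ12] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.

[HSR+08] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 2008.

[Hun26] E. K. H. Hung. Minimax signal detection in regression under differential privacy. arXiv:2611.04064, 2026.

[IS03] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[JLS21] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC, 2021.

[LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC, 2025.

[MW15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

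[Nar22] S. Narayanan. Private high-dimensional hypothesis testing. COLT, 2022. arXiv:2203.01537.

[NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[SS25] G. Steinke, T. Steinke. Privately estimating black-box statistics. Preprint, 2025.
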